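# Weighted Cross Entropy Optimization: Universal Dynamics and the Two Exceptional Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross entropy (CE) method refits a Gaussian to the samples above a quantile threshold, often after weighting them by their objective values. Thresholding alone gives an ascent method, and so does weighting alone. We determine what happens when both are used. Among all smooth weights that depend on the value and the threshold, exactly two families give a limiting ODE with a Lyapunov function for every objective. Every other weight, including every exponential weight, is universal: on a suitable smooth bounded objective on $\mathbb R^{n+2}$, the last $n$ coordinates of the mean follow any prescribed dissipative differential equation forever, to any local accuracy. Such weights also produce attracting cycles and stable non-degenerate Gaussians in every dimension, and hyperbolic chaos in dimension four.

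## 1 Introduction

An optimization algorithm may stop at a poor solution, but one expects it to improve some measure of quality on the way. For the CE method, the natural measure is the threshold that separates the elite samples from the others. Giving more weight to the better elite samples looks like a harmless refinement. We show that, unless the weight has one of two special forms, it leaves the algorithm with no measure of progress at all.

## 2 Problem Statement and Background

We wish to maximize a bounded function $\mathcal H:\mathbb R^m\to\mathbb R$. The Gaussian CE method [2] draws from its current model, keeps the best fraction $\rho$ of the draws, and fits a new model to them. Joseph and Bhatnagar [1] build their algorithm CE2-ND on a recursion that also weights an elite point $x$ by $S(\mathcal H(x))$, with $S(h)=e^{rh}$. Their Theorem 1 assumes that a Lyapunov function exists. Their Proposition 2 asserts that the thresholds of the weighted recursion never decrease.

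Each ingredient is understood separately.

- Without weights, the threshold is monotone [3, 4, 5]. Recent work on rank-based updates includes [6, 7].
- Without a threshold, the recursion is an EM algorithm and increases $\mathbb E[S(\mathcal H)]$ [8, 5].

For the combination, with a slightly smoothed indicator, Hu, Hu and Chang [9] prove convergence to a chain recurrent set of an ODE. They obtain convergence to a point when these sets are isolated equilibria. This leaves open what the recurrent sets can be. We therefore ask:

*Which ways of weighting the elite make CE an ascent method, and what can the other ways do?*

## 3 Our Contributions

We allow any smooth positive weight $W(h,\gamma)$, where $h$ is the value of a sample and $\gamma$ is the current threshold.

1. **Classification (Theorem 1).** The limiting ODE is free of cycles for all objectives if and only if $W=a(\gamma)$ or $W=a(\gamma)(S(h)-S(\gamma))$. This holds for each fixed dimension and each fixed $\rho$. In particular, Proposition 2 of [1] is false.
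2. **Failure to collapse (Theorem 1).** Every other weight admits an exponentially stable Gaussian with positive definite covariance. Neither thresholding alone nor weighting alone does.
3. **Universality (Theorem 2).** Every other weight can simulate any dissipative flow, using two auxiliary coordinates.

The cycles and the simulation persist for all step-size schedules and, with high probability, under Monte-Carlo sampling.

That the two special families ascend is essentially known: see [4, 5] for the first, and [10, 11] for the second, which is a gradient formula for conditional value-at-risk. The converse and items 2 and 3 are, to our knowledge, new. Universality theorems for other systems appear in [12, 13, 14]. We borrow three classical devices: replacing randomness by fast oscillation, pole placement [16], and stabilization by persistent excitation [15].

**Notation.** $\Theta_m$ is the set of $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb R^m$ and $\Sigma$ positive definite. Under $\mathbb E_\theta$ and $\mathrm P_\theta$, the variable $\mathsf X$ has the Gaussian density $f_\theta$. We write $\mathbb I$ for an indicator and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The standard facts (A1)–(A4), and the notion of a trap, are stated in the Appendix.

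## 4 Background and Motivation

Fix $\rho\in(0,1)$. An objective $\mathcal H$ is *admissible* if it is bounded and smooth and its level sets are Lebesgue-null. Then
$$G(\theta,h)=\mathrm P_\theta(\mathcal H(\mathsf X)\ge h)$$
is continuous, and it is strictly decreasing in $h$ on $(\inf\mathcal H,\sup\mathcal H)$. The threshold $\gamma(\theta)$ is the unique solution of $G(\theta,\gamma)=\rho$, and it is continuous in $\theta$.

A *weight* is a function $W\in C^2(\mathbb R^2)$ with $W(h,\gamma)>0$ for $h>\gamma$. Let $\Psi(\theta)$ be the mean and covariance of the density proportional to
$$W(\mathcal H(x),\gamma(\theta))\,\mathbb I_{\{\mathcal H(x)\ge\gamma(\theta)\}}\,f_\theta(x),$$
and put $F(\theta)=\Psi(\theta)-\theta$. A *run* is a sequence
$$\theta_{t+1}=\theta_t+\beta_tF(\theta_t),\qquad \beta_t\in(0,1],\quad \sum_t\beta_t=\infty. \tag{1}$$
The ideal recursion of [1] is the case $W(h,\gamma)=S(h)$, $\beta_t=1$. Vanishing steps lead to the ODE
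$$\dot\theta=F(\theta). \tag{2}$$

**Definition.** A weight is *exceptional* if on $\{h\ge\gamma\}$ it has one of the forms
$$\text{(I)}\quad W=a(\gamma),\qquad\qquad\text{(II)}\quad W=a(\gamma)\big(S(h)-S(\gamma)\big),$$
where $a>0$ and $S$ is continuous and strictly increasing.

Let $\operatorname{grad}$ be the gradient for the Fisher metric
$$\|(\xi,D)\|^2=\xi^\top\Sigma^{-1}\xi+\tfrac12\operatorname{tr}\big((\Sigma^{-1}D)^2\big).$$
A *Gaussian transform* $w(\theta)=\mathbb E_\theta[P(\mathsf X)]$, with $P$ of polynomial growth, satisfies the heat equation $2\partial_\Sigma w=\nabla_\mu^2w$. Hence
$$\operatorname{grad}w=(\Sigma\nabla_\mu w,\ \Sigma\nabla_\mu^2w\,\Sigma)=\mathbb E_\theta\Big[P(\mathsf X)\big(\mathsf X-\mu,\ (\mathsf X-\mu)(\mathsf X-\mu)^\top-\Sigma\big)\Big]. \tag{3}$$
When $P$ is a polynomial, we call $w$ a *heat polynomial*. Now set
$$J(\theta,\gamma)=\mathbb E_\theta\big[W(\mathcal H,\gamma)\mathbb I_{\{\mathcal H\ge\gamma\}}\big]=W(\gamma,\gamma)G(\theta,\gamma)+\int_\gamma^\infty\partial_hW(h,\gamma)\,G(\theta,h)\,dh. \tag{4}$$
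By (3),
$$F(\theta)=(\xi,\ D-\xi\xi^\top),\qquad\text{where }(\xi,D)=\operatorname{grad}_\theta\log J(\theta,\gamma)\big|_{\gamma=\gamma(\theta)}. \tag{5}$$

Thus CE climbs $J$ with the threshold frozen, while the threshold moves with $\theta$. The simplest fields with this structure are
$$\Xi=u\operatorname{grad}v+\operatorname{grad}w,\qquad u,v,w\text{ heat polynomials},$$
in which $u$ stands for the threshold. We call them *elementary fields*. We first show that a non-exceptional weight can imitate all of them, and then study their dynamics.

## 5 Proposed Construction

For $\eta\in C_c^\infty(\mathbb R)$, put $c_\eta(\gamma)=\int_\gamma^\infty W(h,\gamma)\eta(h)\,dh$. This is a $C^2$ function.

**Lemma 1.** *If $W$ is not exceptional, there are $\gamma_0\in\mathbb R$ and $\eta_1,\eta_2,\eta_3\in C_c^\infty(\mathbb R)$ with integral zero such that*
$$\Big(\int_{\gamma_0}^\infty\eta_j,\ \ c_{\eta_j}'(\gamma_0),\ \ c_{\eta_j}(\gamma_0)\Big)$$
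*is the $j$-th unit vector of $\mathbb R^3$.*

*Proof.* At a point $\gamma$, the three functionals integrate $\eta$ against the measures
$$\mathbb I_{\{h>\gamma\}}dh,\qquad \partial_\gamma W\,\mathbb I_{\{h>\gamma\}}dh-W(\gamma,\gamma)\delta_\gamma,\qquad W\,\mathbb I_{\{h>\gamma\}}dh.$$
It suffices to find $\gamma_0$ at which these are linearly independent, since the total integrals can be corrected by functions supported below $\gamma_0$.

Suppose they are dependent for every $\gamma$. Let $O$ be the open set of $\gamma$ for which $W(\cdot,\gamma)$ is non-constant on $(\gamma,\infty)$. For $\gamma\in O$, the first and third measures are independent, so the second is a combination of them:
$$W(\gamma,\gamma)=0,\qquad \partial_\gamma W(h,\gamma)=\alpha(\gamma)W(h,\gamma)+b(\gamma)\quad(h\ge\gamma).$$
For $\gamma\notin O$, we have $W(\gamma,\gamma)>0$. Thus $O=\{\gamma:W(\gamma,\gamma)=0\}$ is also closed.

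If $O$ is empty, $W$ has form (I). If $O=\mathbb R$, evaluation at $h=\gamma$ and $h=\gamma+1$ shows that $b$ and $\alpha$ are continuous. Put $a(\gamma)=\exp\int_0^\gamma\alpha$ and $S'=-b/a$. Then $\partial_\gamma(W/a)=-S'(\gamma)$. Integrating from $\gamma$ to $h$ gives form (II), and positivity of $W$ makes $S$ strictly increasing. Both cases contradict the hypothesis. ∎

### 5.1 Anatomy of the Objective Function

**Lemma 2.** *Let $W$ be non-exceptional, let $\Xi=u\operatorname{grad}v+\operatorname{grad}w$ be elementary, let $K\subset\Theta_m$ be compact, and let $\delta>0$. There are an admissible $\mathcal H$ with a unique global maximizer, and constants $\epsilon>0$ and $\kappa\in(0,\delta)$, such that $F$ is $C^1$ near $K$ and*
$$\|\kappa^{-1}F-\Xi\|_{C^1(K)}<\delta,\qquad \sup_K\big|\epsilon^{-1}(\gamma(\theta)-\gamma_0)-u(\theta)\big|<\delta. \tag{6}$$

*Proof.* Enlarge $K$ to a compact neighbourhood. Cutting off a polynomial far away changes its Gaussian transform arbitrarily little in $C^2(K)$. So we may assume that $u,v,w$ are the transforms of $P_1,P_2,P_3\in C_c^\infty(\mathbb R^m)$. Take $\gamma_0$ and $\eta_j$ from Lemma 1, and write $c_j=c_{\eta_j}$.

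**1. An objective with random values.** Let
$$h_0(\phi)=\gamma_0+L(\cos\phi-\cos\pi\rho),$$
with $L$ so large that the interior of its range $\mathcal I$ contains the supports of the $\eta_j$. Let $G_0(h)$ be the fraction of $\mathbb T$ on which $h_0\ge h$. Then
$$G_0(h_0(\phi))=\Delta(\phi):=\operatorname{dist}(\phi,2\pi\mathbb Z)/\pi,\qquad G_0(\gamma_0)=\rho.$$
In the interior of $\mathcal I$, the function $G_0$ is smooth and $G_0'\le-1/(\pi L)$. With $p_0=-G_0'(\gamma_0)$, define
$$G_x(h)=G_0(h)+\int_h^\infty\big(\epsilon p_0P_1(x)\eta_1+\epsilon P_2(x)\eta_2+\epsilon^2P_3(x)\eta_3\big).$$
For small $\epsilon$, this is the tail function of a law with positive density on $\mathcal I$. It agrees with $G_0$ near the endpoints of $\mathcal I$ and for large $x$.

Put $\bar G(\theta,h)=\mathbb E_\theta[G_{\mathsf X}(h)]$, and form $\bar\gamma,\bar J,\bar F$ from $\bar G$ as in (4) and (5). We have $\bar G(\theta,\gamma_0)=\rho+\epsilon p_0u(\theta)$. The implicit function theorem therefore gives
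$$\bar\gamma=\gamma_0+\epsilon u+O(\epsilon^2)\quad\text{in }C^1(K).$$
Moreover, for a function $J_0$ independent of $\theta$ and $\epsilon$, with $J_0(\gamma_0)>0$,
$$\bar J(\theta,\gamma)=J_0(\gamma)+\epsilon p_0c_1(\gamma)u(\theta)+\epsilon c_2(\gamma)v(\theta)+\epsilon^2c_3(\gamma)w(\theta).$$
By Lemma 1, in $C^1(K)$,
$$c_1(\bar\gamma)=O(\epsilon^2),\qquad c_2(\bar\gamma)=\epsilon u+O(\epsilon^2),\qquad c_3(\bar\gamma)=1+O(\epsilon).$$
The term $\xi\xi^\top$ in (5) is $O(\epsilon^4)$. Hence $\bar F=\kappa(\Xi+O(\epsilon))$ in $C^1(K)$, with $\kappa=\epsilon^2/J_0(\gamma_0)$. Fix $\epsilon$ so small that $\kappa<\delta$ and (6) holds for $\bar F$ and $\bar\gamma$.

**2. Removing the randomness.** The map $g_x=G_x^{-1}\circ G_0$ of $\mathcal I$ is smooth in $(x,h)$. It is the identity near the endpoints and for large $x$, and $\partial_hg_x$ is bounded below by a positive constant. Define
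$$\mathcal H_\nu(x)=g_x\big(h_0(\nu x_1)\big).$$
In $\partial_1\mathcal H_\nu=\nu h_0'\,\partial_hg_x+\partial_{x_1}g_x$, the last term is bounded and vanishes wherever $|h_0'|$ is small. So for large $\nu$ we have $\partial_1\mathcal H_\nu\ne0$ off the hyperplanes $\nu x_1\in\pi\mathbb Z$, and $\mathcal H_\nu$ is admissible.

For $h\in\mathcal I$, the inequality $\mathcal H_\nu(x)\ge h$ is equivalent to $\Delta(\nu x_1)\le G_x(h)$. The Fourier series of the indicator of an arc converges boundedly. So the tail function $G^\nu$ of $\mathcal H_\nu$ satisfies
$$G^\nu-\bar G=\sum_{k\ge1}\frac1{\pi k}\int\Big[\sin k\big(\nu x_1+\pi G_x(h)\big)-\sin k\big(\nu x_1-\pi G_x(h)\big)\Big]f_\theta(x)\,dx.$$
The phases have first $x_1$-derivative $k(\nu+O(1))$ and higher derivatives $O(k)$. Two integrations by parts bound each integral, and each of its $\theta$-derivatives, by $O((k\nu)^{-2})$, uniformly on $K\times\mathcal I$.

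Let $\mathcal I_0\subset\operatorname{int}\mathcal I$ be a compact interval containing $\bar\gamma(K)$ in its interior. On $\mathcal I_0$, one additional $h$-derivative costs a factor $O(k)$, and the series is still $O(\nu^{-2})$. By (4), (5) and the implicit function theorem, the threshold and the field of $\mathcal H_\nu$ converge in $C^1(K)$ to $\bar\gamma$ and $\bar F$. Fix $\nu$ so large that (6) holds.

**3. A unique maximizer.** Choose any $x^*$ with $\nu x_1^*\in2\pi\mathbb Z$. Add a smooth, radially non-increasing bump of height one and radius $\varrho$, with a strict maximum at $x^*$. For small $\varrho$, we have $\mathcal H_\nu=h_0(\nu x_1)>\max\mathcal I_0$ on its support. The $x_1$-derivatives of the two summands never have opposite signs, so the sum is admissible. Its only global maximizer is $x^*$.

The tail function is unchanged on $\mathcal I_0$. Elsewhere it changes, together with its $\theta$-derivatives, by $O(\varrho^m)$. Thus (6) persists for small $\varrho$. ∎

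## 6 Convergence Analysis

The next three lemmas concern elementary fields only.

**Lemma 3.** *For every $m\ge1$, some elementary field on $\Theta_m$ has an equilibrium at which all eigenvalues have negative real part.*

*Proof.* Let $w$ be the transform of
$$\sum_{i=1}^m\tfrac i6(x_i^3-3x_i)-\tfrac14\big(|x|^4-2(m+2)|x|^2\big).$$
Write $\Sigma=I+B$. By (3), $\operatorname{grad}w$ vanishes at $(0,I)$, with linearization
$$\dot\mu_i=\tfrac i2B_{ii},\qquad \dot B_{ii}=i\mu_i-2B_{ii}-\operatorname{tr}B,\qquad \dot B_{ij}=-2B_{ij}\quad(i\ne j).$$
Let $A$ be the block acting on $(\mu_i,B_{ii})_{i\le m}$. An eigenvector of $A$ with eigenvalue $z$ and $\operatorname{tr}B=0$ would satisfy $(z(z+2)-i^2/2)B_{ii}=0$ for each index $i$. Then at most one $B_{ii}$ is non-zero, so all of them vanish, and then $\mu=0$. So there is no such eigenvector. Every eigenspace of $A$ is therefore one-dimensional, and $A$ has a cyclic vector $e$.

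By (A4), some $A+ek^\top$ has all its eigenvalues in the left half-plane. Transforms of quadratic polynomials have arbitrary values and differentials at $(0,I)$. Choose such $v$ and $u$ with $\operatorname{grad}v=e$, $u=0$ and $du=k^\top$ at that point. ∎

**Lemma 4.** *Some elementary field on $\Theta_1$ has a hyperbolic attracting periodic orbit.*

*Proof.* Write $\Sigma=1+b$. The transforms of the Hermite polynomials of degrees $1,2,3,5$ are
$$h_1=\mu,\quad h_2=\mu^2+b,\quad h_3=\mu^3+3\mu b,\quad h_5=\mu^5+10\mu^3b+15\mu b^2.$$
Take $v=h_1$, $w=h_3/6$ and $u=h_1-\frac32h_2-h_5/(15\sigma^2)$. By (3), the field is
$$\dot\mu=(1+b)\big(h_1-h_2-h_5/(15\sigma^2)\big),\qquad \dot b=(1+b)^2\mu.$$
Put $(\mu,b)=\sigma(\hat\mu,\hat b)$ and let $\sigma\to0$. The field converges, in $C^1$ on compact sets, to
$$\dot{\hat\mu}=(1-\hat b^2)\hat\mu-\hat b,\qquad \dot{\hat b}=\hat\mu.$$
This is van der Pol's equation. Its limit cycle is hyperbolic and attracting [18], so it persists for small $\sigma$. ∎

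We turn to simulation. Let $n\ge0$, and let $Y:\mathbb T\times\mathbb R^n\to\mathbb R^n$ be $C^1$. We call $Y$ *dissipative* if it points strictly into some closed ball $\mathcal B$ along $\partial\mathcal B$. Let $\Phi$ be the flow of
$$\dot\phi=1,\qquad \dot x=Y(\phi,x).$$
Its *period map* takes $x$ at $\phi=0$ to $x$ one turn later. Autonomous equations are included.

For $\theta\in\Theta_{n+2}$, let $\theta'=(\mu',\Sigma')$ be the marginal of the last $n$ coordinates. The variances $s=(\Sigma_{11},\Sigma_{22})$ will serve as a clock. Write
$$(\log s_1,\log s_2)=\sqrt2\,R(\cos\phi,\sin\phi),\qquad \mathcal R(\theta)=(\phi,\mu').$$
Fix $q>0$. A curve $\theta(\tau)$ *$(T,\delta)$-follows* $Y$ if, for all $\tau\ge0$ and $\tau'\in[0,T]$,
$$\|\Sigma'(\tau)-qI\|<\delta,\qquad \operatorname{dist}\big(\mathcal R(\theta(\tau+\tau')),\ \Phi_{\tau'}(\mathcal R(\theta(\tau)))\big)<\delta.$$

**Lemma 5.** *Let $Y$ be dissipative and let $q,T,\delta>0$. Some elementary field on $\Theta_{n+2}$ has a trap $Q$ with $\mathcal R(Q)\supset\{0\}\times\mathcal B$, such that every solution from $Q$ $(T,\delta)$-follows $Y$. If the period map has a hyperbolic attractor in $\operatorname{int}\mathcal B$, the field can be chosen so that one of its return maps has a conjugate hyperbolic attractor.*

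*Proof.* We write the desired motion as a sum of products, let the clock activate these products in turn, and then stabilize the remaining variables.

**1. A sum of products.** Approximate $Y$ in $C^1$ near $\mathbb T\times\mathcal B$ by a field $\tilde Y$ that is a polynomial in $x$ and a trigonometric polynomial in $\phi$. Gaussian smoothing is a bijection on polynomials. So every polynomial in $\mu'$ is the restriction to $\{\Sigma'=qI\}$ of a heat polynomial on $\Theta_n$. On that set, $\operatorname{grad}\mu_i'=q\,\partial/\partial\mu_i'$.

Let $\mathsf V$ be the difference of two independent draws from $f_{\theta'}$, divided by $\sqrt2$. Then
$$\Pi:=\big(\operatorname{tr}(\Sigma'-qI)\big)^2+2\operatorname{tr}\big((\Sigma'-qI)^2\big)=\mathbb E\big[|\mathsf V|^4-2q(n+2)|\mathsf V|^2+q^2n(n+2)\big].$$
The right side is a finite sum of products of two heat polynomials. Consequently there is a field
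$$Z=\sum_{j=1}^p\omega_j(\phi)\,u_j\operatorname{grad}v_j$$
on $\Theta_n$, with heat polynomials $u_j,v_j$ and trigonometric polynomials $\omega_j$, such that

- $\dot\Sigma'=-\operatorname{grad}\Pi$ everywhere;
- $\dot\mu'=\tilde Y(\phi,\mu')$ on $\{\Sigma'=qI\}$.

The set $\{\Sigma'=qI\}$ is invariant and exponentially attracting. For small $\epsilon_1$, the field $Z$ points strictly into $\mathcal N=\mathcal B\times\{\Pi\le\epsilon_1\}$.

**2. The clock.** Let $M_k$ run over the monomials $x_1$, $x_2$, $x_1x_2$, $x_1x_i$, $x_2x_i$ with $i\ge3$, and put $y_k=\mathbb E_\theta[M_k]$. With $z=(s,\theta')$, the pair $(z,y)$ is a coordinate system on $\Theta_{n+2}$. On $\mathcal D=\{y=0\}$, the induced metric is $dR^2+R^2d\phi^2$ plus the Fisher metric of $\Theta_n$.

Choose disjoint closed arcs of $\mathbb T$ indexed by $j=0,\dots,p$, and smooth functions $\alpha_j,\chi_j$ supported in the $j$-th arc. For $j\ge1$, let $\alpha_j$ have mean one and let $\chi_j=1$ near its support. Let $\alpha_0\chi_0'$ have mean one. For an integer $\nu$, define on $\mathcal D\cap\{\frac12\le R\le\frac32\}$
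$$u=\frac{\alpha_0(\nu\phi)}\nu+\sum_{j\ge1}\alpha_j(\nu\phi)\omega_j(\phi)u_j,\qquad v=\chi_0(\nu\phi)+\sum_{j\ge1}\chi_j(\nu\phi)v_j,$$
$$w=w_0(\phi)-\tfrac12(R-1)^2,\qquad\text{where } w_0'(\phi)=1-(\alpha_0\chi_0')(\nu\phi).$$
The function $w_0$ is periodic because its derivative has mean zero. By the disjointness of the arcs,
$$u\,dv+dw=d\phi-(R-1)\,dR+\sum_{j\ge1}\alpha_j(\nu\phi)\omega_j(\phi)\,u_j\,dv_j.$$
Hence $u\operatorname{grad}_{\mathcal D}v+\operatorname{grad}_{\mathcal D}w$ is the system
$$\dot R=1-R,\qquad \dot\phi=R^{-2},\qquad \dot\theta'=\sum_{j\ge1}\alpha_j(\nu\phi)\omega_j(\phi)\,u_j\operatorname{grad}v_j. \tag{7}$$
By (A2), on $\{R=1\}$ the flow of $\theta'$ converges in $C^1$ to that of $Z$ as $\nu\to\infty$. Fix $\nu$ large. One turn of the clock then maps $\mathcal N$ into its interior.

**3. Extension off $\mathcal D$.** Suppose for now that the functions of $s$ occurring as coefficients in $u,v,w$ are polynomials. On $\mathcal D$, the transform of $x_1^{2a}x_2^{2b}$ is a positive multiple of $s_1^as_2^b$. So $u,v,w$ extend to heat polynomials $\tilde u,\tilde v,\tilde w$ that are invariant under the reflections $x_1\mapsto-x_1$ and $x_2\mapsto-x_2$.

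These reflections are isometries that fix $z$, and each $y_k$ changes sign under at least one of them. Therefore, in the coordinates $(z,y)$,
$$\operatorname{grad}\tilde v=\big(\operatorname{grad}_{\mathcal D}v+O(|y|),\ \ A_v(z)y+O(|y|^2)\big),$$
and likewise for $\tilde w$.

The map $v\mapsto A_v$ is a linear differential operator on $\mathcal D$. Indeed, the heat equation turns every derivative of $\tilde v$ into $\mu$-derivatives. On $\mathcal D$, the derivative $\partial_{\mu_1}^a\partial_{\mu_2}^b\tilde v$ vanishes unless $a$ and $b$ are even, and then it equals $(2\partial_{s_1})^{a/2}(2\partial_{s_2})^{b/2}v$.

Next, Gaussian integration by parts gives
$$\mathbb E_\theta\big[M_k\,\mathsf X_1^{2a}\mathsf X_2^{2b}\big]=c_{kab}\,s_1^as_2^b\,y_k+O(|y|^2),\qquad c_{kab}>0.$$
For example, take $M_k=x_1x_i$ and $C=\mathsf X_1^{2a}\mathsf X_2^{2b}$. The left side is
$$\mu_i\mathbb E[\mathsf X_1C]+\Sigma_{1i}\mathbb E[\partial_1(\mathsf X_1C)]+\Sigma_{2i}\mathbb E[\partial_2(\mathsf X_1C)]=(2a+1)\,\mathbb E[C]\,(\mu_1\mu_i+\Sigma_{1i})+O(|y|^2).$$
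So for every vector $e(s)$ of polynomials there is a heat polynomial $\ell=e(s)\cdot y+O(|y|^2)$. On $\mathcal D$ we have $\operatorname{grad}\ell=(0,\Gamma e)$, where $\Gamma(z)$ is the positive definite Gram matrix of the vectors $\operatorname{grad}y_k$. The $z$-component vanishes by symmetry.

Consider the elementary field
$$\Xi_\sigma=(\tilde u-\sigma^{-1}\ell)\operatorname{grad}(\tilde v+\sigma\ell)+\operatorname{grad}\tilde w.$$
In the coordinates $(z,\hat y)$ with $y=\sigma\hat y$, it extends smoothly to $\sigma=0$, where it becomes
$$\dot z=(u-e\cdot\hat y)\operatorname{grad}_{\mathcal D}v+\operatorname{grad}_{\mathcal D}w,\qquad \dot{\hat y}=(u-e\cdot\hat y)(A_v\hat y+\Gamma e)+A_w\hat y. \tag{8}$$
System (8) also makes sense for smooth coefficient functions of $s$, and it depends continuously on finitely many of their derivatives. By the Weierstrass theorem, *for any smooth coefficients, (8) is a $C^1$ limit on compact sets of rescaled elementary fields*. The rescaling affects neither $\mathcal R$ nor $\Sigma'$.

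**4. Stabilizing $y$.** Return to the smooth $u,v,w$ of Step 2. Choose a non-zero smooth $\chi(\phi)$ supported in an arc on which $u\equiv0$, and put
$$e_k=\sqrt{2\Lambda}\,\chi(\phi)\cos(k\nu'\phi),\qquad k=1,\dots,2n+3.$$
Since $ue=0$, the set $\{\hat y=0\}$ is invariant for (8) and carries the motion (7). The linearization in $\hat y$ is
$$\dot{\hat y}=(uA_v+A_w-\Gamma ee^\top)\hat y.$$
As $\nu'\to\infty$, fact (A2) replaces $ee^\top$ by $\Lambda\chi^2I$. Along orbits from $\mathcal N$ with $R=1$, the matrix $uA_v+A_w$ is bounded and $\Gamma\succeq cI$, independently of $\Lambda$. Thus one turn of the limiting equation multiplies $|\hat y|$ by at most $e^{C-c'\Lambda}$. Take $\Lambda$, and then $\nu'$, so large that the actual factor is at most $\frac12$.

**5. The trap.** The return map of (8) to $\{\phi=0\}$ preserves $\{R=1,\hat y=0\}$, maps $\mathcal N$ into its interior, and has normal derivative of norm at most $\frac12$. For small $\epsilon_2$, it therefore maps
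$$\mathcal N'=\mathcal N\times\{|(R-1,\hat y)|\le\epsilon_2\}$$
into its interior. The union $Q$ of the orbit segments from $\mathcal N'$ to their first return is then a trap, and $\mathcal R(Q)\supset\{0\}\times\mathcal B$.

Make the choices in the order $\tilde Y,\epsilon_1,\nu,\Lambda,\nu',\epsilon_2$, each accurate enough. By continuous dependence, every solution of (8) from $Q$ then $(T,\delta/2)$-follows $Y$. By Step 3 and (A1), a nearby elementary field has the required properties.

Finally, each passage from $Y$ to this field was either a $C^1$-small perturbation of a return map or the addition of uniformly contracting normal variables. Both operations preserve a hyperbolic attractor, by (A3). ∎

We can now state the main results.

**Theorem 1 (classification).** *Fix $m\ge1$, $\rho\in(0,1)$ and a weight $W$.*

*(i) If $W$ is exceptional, then for every admissible $\mathcal H$ there is a continuous $V:\Theta_m\to\mathbb R$ that is non-decreasing along every solution of (2), and constant only along constant solutions.*

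*(ii) If $W$ is not exceptional, each of the following occurs for some admissible $\mathcal H$ with a unique global maximizer.*

- *(a) The ODE (2) has an exponentially stable equilibrium $\theta^\dagger\in\Theta_m$, and every run from a neighbourhood of $\theta^\dagger$ converges to it.*
- *(b) The ODE (2) has an attracting periodic orbit. Every run from some non-empty open set stays in a compact subset of $\Theta_m$ and satisfies $\liminf_t\gamma(\theta_t)<\limsup_t\gamma(\theta_t)$.*

*Proof.* (i) Fix $\theta$ and freeze $\gamma=\gamma(\theta)$. By affine invariance assume $\Sigma=I$. Let $C=I+D-\xi\xi^\top\succeq0$ be the covariance part of $\Psi(\theta)$. By (5), the derivative of $\log J(\cdot,\gamma)$ in the direction $F(\theta)$ is
$$|\xi|^2+\tfrac12\operatorname{tr}\big(D(C-I)\big)=\tfrac12|\xi|^2+\tfrac12\xi^\top C\xi+\tfrac12\operatorname{tr}\big((C-I)^2\big). \tag{9}$$
This is positive unless $F(\theta)=0$.

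For form (II), take the conditional value-at-risk [10]
$$V(\theta)=\min_\gamma\big\{S(\gamma)+\rho^{-1}\mathbb E_\theta[(S(\mathcal H)-S(\gamma))_+]\big\}.$$
The derivative of the expression in braces with respect to $S(\gamma)$ is $1-G(\theta,\gamma)/\rho$, so its unique minimizer is $\gamma(\theta)$. By the envelope theorem, $V$ is $C^1$ and $dV$ is a positive multiple of $d_\theta J$. Now apply (9).

For form (I), take $V(\theta)=\gamma(\theta)$. Fix $\theta^\circ$ and put $\gamma^\circ=\gamma(\theta^\circ)$. Choose two closed balls of equal radius on which $\mathcal H<\gamma^\circ$ and $\mathcal H>\gamma^\circ$ respectively. Let $\gamma$ be near $\gamma^\circ$. Since $\mathcal H$ is locally Lipschitz, each segment joining corresponding points of the balls spends a length at least $c|\gamma-\gamma^\circ|$ between the levels $\gamma$ and $\gamma^\circ$. Applying Fubini's theorem with $\gamma=\gamma(\theta)$ gives
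$$|\gamma(\theta)-\gamma^\circ|\le C'\,|G(\theta,\gamma^\circ)-\rho|\qquad\text{for $\theta$ near }\theta^\circ.$$
The two differences have the same sign.

Consider a solution passing through $\theta^\circ$. If $F(\theta^\circ)=0$, this bound shows that $V$ has derivative zero there. Otherwise (9) shows that $G(\theta(\tau),\gamma^\circ)$ has positive derivative, so $V$ is strictly larger immediately afterwards. Thus $V(\theta(\tau))$ is continuous with non-negative lower right Dini derivative everywhere, and the claim follows.

(ii)(a) Apply Lemma 2 to the field of Lemma 3, with $\delta$ small. Then $F$ has a zero $\theta^\dagger$ near $(0,I)$. On a ball around it, in a suitable Euclidean norm,
$$\langle F(\theta),\theta-\theta^\dagger\rangle\le-c\kappa|\theta-\theta^\dagger|^2,\qquad |F(\theta)|\le C\kappa|\theta-\theta^\dagger|,$$
with $c,C$ independent of $\delta$. Since $\kappa<\delta$, a step of (1) multiplies $|\theta-\theta^\dagger|^2$ by at most $1-c\kappa\beta_t$.

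(ii)(b) Some elementary field $\Xi=u\operatorname{grad}v+\operatorname{grad}w$ on $\Theta_m$ has a hyperbolic attracting cycle. For $m=1$ use Lemma 4, and for $m\ge2$ use Lemma 5 with $n=m-2$ and $Y=-x$. The function $u$ is not constant on the cycle: if $u\equiv c$ there, then $cv+w$ would increase strictly along a closed orbit.

Take as a trap $Q$ a thin neighbourhood of the cycle, so that $u$ varies by at least some $c_0>0$ along every solution segment in $Q^+$ that lasts one period. Apply Lemma 2 on a compact neighbourhood $K$ of $Q^+$, with $\delta$ small. The cycle persists for (2).

Given a run from $Q$, consider its *polygon*, the piecewise linear curve that visits $\theta_t$ at time $\kappa\sum_{i<t}\beta_i$. While in $K$, it has velocity $\kappa^{-1}F(\theta_t)$ and edges of length $O(\kappa)$. It is therefore an $O(\delta)$-solution of $\Xi$. By (A1), it stays in $K$, and $u(\theta_t)$ varies by at least $c_0/2$ during every period. By (6), $\gamma(\theta_t)$ varies by at least $\epsilon c_0/4$ during every period. ∎

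**Theorem 2 (universality).** *Let $W$ be non-exceptional, let $\rho\in(0,1)$, let $Y$ be dissipative on $\mathbb R^n$, and let $q,T,\delta>0$. There exist*

- *an admissible $\mathcal H$ on $\mathbb R^{n+2}$ with a unique global maximizer,*
- *a time scale $\kappa\in(0,\delta)$, and*
- *a compact set $Q\subset\Theta_{n+2}$ with non-empty interior and $\mathcal R(Q)\supset\{0\}\times\mathcal B$,*

*such that the polygon of every run from $Q$ stays in a compact subset of $\Theta_{n+2}$ and $(T,\delta)$-follows $Y$.*

*If the period map of $Y$ has a hyperbolic attractor in $\operatorname{int}\mathcal B$, then $\mathcal H$ can be chosen so that a return map of (2) has a conjugate hyperbolic attractor.*

*Proof.* Take the field and the trap of Lemma 5 with accuracy $\delta/2$. Apply Lemma 2 on a compact neighbourhood of $Q^+$, with a much smaller accuracy $\delta'$. As above, polygons are $O(\delta')$-solutions, so (A1) gives the first claim. The second follows from (6) and (A3). ∎

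**Corollary 1.** *For every non-exceptional weight and every $\rho$, the ODE (2) has a hyperbolic strange attractor for some admissible objective on $\mathbb R^4$.*

*Proof.* Plykin's attractor [19] is a hyperbolic attractor of an embedding of a disc into itself. After squaring, we may take the embedding to preserve orientation. By isotopy extension, it is the period map of a compactly supported periodic field on $\mathbb R^2$. Add an inward drift outside the support and apply Theorem 2. ∎

The *Monte-Carlo version* of (1) draws $N_t$ independent points from $(1-\lambda_t)f_{\theta_t}+\lambda_tf_{\theta_0}$, the mixture used in [1]. It replaces $\gamma(\theta_t)$ by the sample quantile, and $\Psi(\theta_t)$ by the weighted sample mean and covariance.

**Corollary 2.** *In Theorem 1(ii)(b) and Theorem 2, for every $\zeta>0$ there are $N^*,\lambda^*>0$ with the following property. If $N_t\ge N^*\log(t+2)$ and $0\le\lambda_t\le\lambda^*$, the conclusions about runs hold for the Monte-Carlo version with probability at least $1-\zeta$.*

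*Proof.* Both proofs tolerate a fixed small error in each $\Psi(\theta_t)$ while $\theta_t$ lies in a compact set $K$.

Fix $\eta>0$. For small $\lambda^*$, Hoeffding's inequality puts the sample quantile within $\eta$ of $\gamma(\theta_t)$, except with probability $2e^{-cN_t}$, uniformly on $K$. The weight of each sample then differs from its ideal weight by at most
$$C\big(\eta+\mathbb I_{\{|\mathcal H-\gamma(\theta_t)|\le\eta\}}\big).$$
Because level sets are null, this bound times $1+|\mathsf X|^2$ has uniformly small expectation for small $\eta$ and $\lambda^*$.

All the sample averages involved have uniformly sub-exponential summands, and $J(\theta,\gamma(\theta))$ is bounded below on $K$. By Bernstein's inequality, the tolerance is exceeded at step $t$ with conditional probability at most $Ce^{-cN_t}$. For large $N^*$, these probabilities sum to less than $\zeta$. ∎

### 6.1 Exegesis of Theorems 1 and 2

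**Which weights are affected.** Every positive non-constant $C^2$ weight $S(h)$ is non-exceptional. This includes $e^{rh}$ for arbitrarily small $r>0$. Theorem 1(ii)(b) with $\beta_t=1$ therefore refutes Proposition 2 of [1]. The proof given there deletes the coefficients $a_i$ from an inequality between two weighted sums, which is not a valid step. By affine invariance, any prescribed initial model can be placed in the cycling region.

The classification also supplies a repair. Replacing $e^{rh}$ by $e^{rh}-e^{r\gamma}$ keeps the dependence on objective values and restores ascent for (2). Merely making the weight vanish at the threshold is not enough: $h-\gamma$ is exceptional, whereas $(h-\gamma)^2$ is universal.

**Both ingredients are needed.** Even the stable equilibrium of Theorem 1(ii)(a) is impossible with only one of them.

**Proposition 1.** *Let $\mathcal H$ be admissible. Use either a weight of form (I), or a continuous, positive, strictly increasing weight $S(h)$ with no threshold. Then no non-empty compact subset of $\Theta_m$ attracts all solutions of (2) from a neighbourhood of itself.*

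*Proof.* In the first case let $V=\gamma(\theta)$. In the second let $V=\mathbb E_\theta[S(\mathcal H)]$, which is non-decreasing by the computation (9). A maximizer $\theta^\dagger$ of $V$ on an attracting compact set would be a local maximizer in $\Theta_m$. So the Gaussian transform $w$ of $\mathbb I_{\{\mathcal H\ge\gamma(\theta^\dagger)\}}$, or of $S(\mathcal H)$, would have a local maximum at $\theta^\dagger$.

The function $w(\mu,\Sigma^\dagger+\tau I)$ solves the heat equation in $(\mu,\tau)$. By the strong maximum principle and analyticity in $\mu$, the function $w(\cdot,\Sigma^\dagger)$ is constant. Gaussian convolution is injective on bounded functions, so the transformed function is almost everywhere constant. This is a contradiction. ∎

**Scope.** The objectives we construct oscillate rapidly, and the simulated motion is slow; we give no useful bounds on $\nu$ or $\kappa$. The objective is chosen after the weight. Our results therefore do not contradict Theorem 1 of [1], which assumes a Lyapunov function and chooses $r$ after the objective. We have not analysed the single-sample estimators of CE2-ND or the threshold comparison steps in the algorithms of [1]. Theorem 1(i) concerns the ODE, and we make no claim that form (II) ascends with finite steps.

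## 7 Conclusion

The weights of the Gaussian CE method fall into two classes. Two families make the limiting ODE climb a quantile or a conditional value-at-risk. All the others can converge to a non-degenerate Gaussian, cycle, or reproduce any dissipative flow. For those weights, a convergence theorem must restrict the objective or modify the algorithm. It remains open whether chaotic attractors already occur in dimensions two and three, and whether cycles can occur for concave objectives.

## References

1. A. G. Joseph, S. Bhatnagar. A cross entropy based optimization algorithm with global convergence guarantees. arXiv:1801.10291 (2018).
2. R. Y. Rubinstein, D. P. Kroese. *The Cross-Entropy Method*. Springer (2004).
3. J. Hu, M. C. Fu, S. I. Marcus. A model reference adaptive search method for global optimization. *Oper. Res.* 55 (2007).
4. Y. Ollivier, L. Arnold, A. Auger, N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. *J. Mach. Learn. Res.* 18 (2017).
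5. Y. Akimoto, Y. Ollivier. Objective improvement in information-geometric optimization. FOGA (2013).
6. T. Guilmeau, E. Chouzenoux, V. Elvira. A divergence-based condition to ensure quantile improvement in black-box global optimization. arXiv:2402.01277 (2024).
7. R. Kimura, Y. Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523 (2026).
8. P. Dayan, G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Comput.* 9 (1997).
9. J. Hu, P. Hu, H. S. Chang. A stochastic approximation framework for a class of randomized optimization algorithms. *IEEE Trans. Automat. Control* 57 (2012).
10. R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2 (2000).
11. A. Tamar, Y. Glassner, S. Mannor. Optimizing the CVaR via sampling. AAAI (2015).
12. S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3 (1976).
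13. T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14 (2017).
14. G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT (2021).
15. B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automat. Control* 22 (1977).
16. W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control* 12 (1967).
17. M. Shub. *Global Stability of Dynamical Systems*. Springer (1987).
18. C. Chicone. *Ordinary Differential Equations with Applications*, 2nd ed. Springer (2006).
19. R. V. Plykin. Sources and sinks of A-diffeomorphisms of surfaces. *Mat. Sb.* 94 (1974).

## Appendix

### Dynamical Systems Framework

**(A1) Traps.** A *trap* for a $C^1$ field $\Xi$ is a non-empty compact set $Q$ that the flow maps into $\operatorname{int}Q$ at some time $T_0>0$. Its forward orbit $Q^+$ is compact. Small compact neighbourhoods of an attracting cycle are traps. Fix a compact neighbourhood $K$ of $Q^+$. A *$\delta'$-solution* is a piecewise $C^1$ curve with $|\dot\theta-\Xi(\theta)|\le\delta'$ until it first leaves $K$.

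*Given $T,\delta>0$, the following holds for small $\delta'$. Every $\delta'$-solution from $Q$ stays in $K$, and on every time interval of length $T$ it is within $\delta$ of an exact solution lying in $Q^+$. Also, $Q$ is a trap for every $C^1$ field within $\delta'$ of $\Xi$ on $K$.*

Indeed, suppose $\theta(kT_0)\in Q$. Gronwall's inequality keeps the curve within $C\delta'$ of the exact solution from that point for a time $T_0+T$, with $C$ independent of $k$. For small $\delta'$, the curve thus stays in $K$ and $\theta((k+1)T_0)\in\operatorname{int}Q$. Induct on $k$.

**(A2) Averaging.** Let $Z_j$ be finitely many smooth fields. Let $\omega_j^\nu(\tau)$ be uniformly bounded functions whose primitives converge locally uniformly to those of $\omega_j$. Then the flow of $\sum_j\omega_j^\nu Z_j$ converges to that of $\sum_j\omega_jZ_j$, in $C^1$ with respect to the initial point, on compact sets of times and initial points for which the limiting flow exists. This follows by integrating by parts and applying Gronwall's inequality, both to the equation and to its variational equation.

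**(A3) Hyperbolic attractors** [17]. A *hyperbolic attractor* of a $C^1$ embedding $f$ is a uniformly hyperbolic compact set $\bigcap_{k\ge0}f^k(U)$, where $U$ is open and relatively compact and $f(\overline U)\subset U$. Attracting hyperbolic fixed points are included. Every $C^1$-small perturbation of $f$ has a nearby, topologically conjugate hyperbolic attractor. A hyperbolic attractor within an invariant submanifold is one in the ambient space if the derivative uniformly contracts the normal bundle over it.

**(A4) Pole placement** [16]. If $e$ is a cyclic vector of a real square matrix $A$, then every real monic polynomial of the appropriate degree is the characteristic polynomial of $A+ek^\top$ for some real vector $k$.
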